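# Polyhedral Control Lyapunov Functions with Linearly Many Facets and Vertices for Cyclic Stable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Configuration-constrained design of control Lyapunov functions (CLFs) lists all facets and all vertices of a polyhedral epigraph. This paper studies how short both lists can be as the state dimension $n$ grows. We prove that every cyclic matrix with spectral radius at most $\rho<1$, in particular every such matrix with distinct eigenvalues, has a contractive polytope with at most $C(\rho)n$ facets and at most $C(\rho)n$ vertices. This yields CLF templates of linear size, the optimal order, for systems that admit such a closed-loop matrix and whose constraint sets are neighborhoods of the origin. The constant is very large, and these CLFs certify stability without approximating the optimal cost.

Three lower bounds delimit the result. They concern CLFs whose domain is a neighborhood of the origin and contains a fixed multiple of the reflected one-step input set. First, cyclic blocks of logarithmic length suffice for linear size and are, in the worst case, necessary for polynomial size. Second, the standard templates built from simple polyhedra obey a determinant bound, which is exponential for a mass-spring chain covered by our construction. Third, multiplicative uncertainty can force exponential size for all templates.

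**Keywords:** Linear Systems, Control Lyapunov Functions, Invariant Polytopes, Double Description, Complexity Bounds

## 1 Introduction

Contractive polytopes and their gauges are classical stability certificates for constrained linear systems, going back to Gutman and Cwikel [8] and surveyed in [5]. Houska, Müller and Villanueva [11] showed that a piecewise affine CLF can be designed by one convex program once the face configuration of its epigraph is fixed. Their method builds on the configuration-constrained polytopes of [10,22]. It has one inequality for every pair of a vertex and a facet, so it scales with the state dimension only if both lists are short.

Later work has clarified other aspects of this approach. Fixed configurations can approximate all convex sets of a given dimension to any prescribed accuracy [12]. Verifying control invariance from a facet list alone is coNP-complete [21], which is a reason to retain the vertices. Polyhedral Lyapunov functions with a prescribed number of either facets or vertices are studied in [13]. In fixed dimension, their complexity can be unbounded when no stability margin is imposed; see [20] for the plane and [1] for switched systems. Here we fix the margin and let the dimension grow.

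In this regime, the classical constructions make only one list short. Following Hennet and Lasserre [9], one assigns a regular polygon to each mode of the real Jordan form. The product of these polygons has $O(n)$ facets and exponentially many vertices, and their free sum has the opposite behavior. A simplex would make both lists short. However, a matrix $A$ with an invariant simplex satisfies $1+\operatorname{tr}A^j\ge 0$ for all $j$, a condition familiar from the spectral theory of nonnegative matrices [6]. Many stable systems violate it.

Convex geometry suggests that the difficulty might be unavoidable. Figiel, Lindenstrauss and Milman [7] proved that a centrally symmetric $n$-polytope with $f$ facets and $v$ vertices satisfies $\log f\log v\ge cn$. Barvinok [3] proved that such a polytope has exponentially many vertices if $f=O(n)$. Combining the Jordan construction with the extremal polytopes of [7,15] gives contractive polytopes with $e^{O(\sqrt n)}$ facets and vertices. We know of no better earlier bound for generic stable matrices.

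### 1.1 Contribution

The main result, Theorem 1, reduces $e^{O(\sqrt n)}$ to $O(n)$ for all cyclic matrices with a fixed stability margin. More generally, it applies to direct sums of cyclic blocks of size at least $C\log n$. Corollary 1 converts it into linear-size templates for the design conditions of [11].

We also prove three lower bounds. For CLFs, they require that the domain is not small relative to the input set, in the sense of Definition 4.

- Theorem 2 shows that the logarithmic block length is optimal up to a constant factor.
- Theorem 3 shows that a simple polytope with the origin in its interior, mapped into itself by a matrix $T$, has at least $|\det(I-T)|$ vertices. It extends this inequality to all templates. As a consequence, the usual step of perturbing a template to a simple one [11, Remark 3] can turn linear size into exponential size.
- Theorem 4 gives uncertain systems for which all templates are exponentially large, although either list alone can have linear length.

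### 1.2 Overview

- Section 2 recalls CLF templates and relates them to contractive polytopes.
- Section 3 constructs contractive polytopes of linear size.
- Section 4 proves the lower bounds.
- Section 5 applies the results to a mechanical system.
- Section 6 summarizes the findings and states open questions.

### 1.3 Preliminaries and Notation

Matrices are real, logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. A square matrix is *cyclic* if it is similar to a companion matrix. Equivalently, each eigenvalue has geometric multiplicity one.

A polytope $X$ is *proper* if $0\in\operatorname{int}X$. It has $f(X)$ facets and $v(X)$ vertices, and its polar is $X^\circ$. Its gauge
$$\|x\|_X:=\min\{t\ge0\mid x\in tX\}$$
is sublinear but need not be symmetric. The *size* of $X$ is $\max\{f(X),v(X)\}$. In $\mathbb R^n$, the size is at least $n+1$.

## 2 Control Lyapunov Functions and Their Templates

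This section fixes the setting, which is that of [11] with $n$ denoting the number of states.

### 2.1 Constrained Linear Systems

We consider
$$x^+=Ax+Bu,\qquad x\in\mathbb X\subseteq\mathbb R^n,\quad u\in\mathbb U,$$
with a stage cost $L$. The following assumption is in force throughout.

**Assumption 1.** The sets $\mathbb X$ and $\mathbb U$ are closed, convex and contain the origin. The matrix $B$ has full column rank. The function $L$ is finite, convex and nonnegative, with $L(0,0)=0$.

**Definition 1.** An *$L$-CLF* is a positive definite convex function $M$ with closed epigraph and compact domain in $\mathbb X$, such that each $x\in\operatorname{dom}M$ admits a $u\in\mathbb U$ with
$$L(x,u)+M(Ax+Bu)\le M(x).$$

### 2.2 Configuration Templates

After a scaling of rows, the epigraphs used in [11] have the form
$$P(z)=\{p\in\mathbb R^{n+1}\mid Fp\le z\},\qquad F=\begin{pmatrix}G_1&0\\G_2&-\mathbf 1\end{pmatrix}\in\mathbb R^{\mathsf f\times(n+1)},$$
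where $G_1x\le0$ only for $x=0$. Let $\mathcal R$ be the ray generated by the last unit vector.

**Definition 2.** A *template*, or configuration triplet, consists of $F$, a matrix $E$ with $\mathsf e$ rows, and matrices $V_1,\dots,V_{\mathsf v}$ such that
$$P(z)=\operatorname{conv}(V_1z,\dots,V_{\mathsf v}z)+\mathcal R\quad\Longleftrightarrow\quad Ez\le0 .$$
It *represents* $M$ if $\operatorname{epi}M=P(z)$ for some $z$ with $Ez\le 0$. It is *pointed* if $V_1z$ is the unique lowest point of $P(z)$ whenever $Ez\le 0$. Its *deficiency* is
$$\kappa:=\mathsf f-\dim\{z\mid Ez\le0\}.$$

For pointed templates, [11, Theorem 1] characterizes the represented $L$-CLFs by convex constraints, which include $\mathsf f\mathsf v$ linear inequalities.

The standard way to build a template starts from a simple polyhedron in minimal representation. Small changes of the offsets preserve its incidences, so such templates have $\kappa=0$; compare [10, Section 2.12].

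Let $R_i$ consist of the first $n$ rows of $V_i$, and let $z_{[1]}$ be the part of $z$ belonging to $G_1$. If $Ez\le 0$, projecting $P(z)$ shows that the represented function has the domain
$$X(z)=\{x\mid G_1x\le z_{[1]}\}=\operatorname{conv}(R_1z,\dots,R_{\mathsf v}z).\tag{1}$$
Thus a small template yields a small polytope. The converse holds too.

**Proposition 1.** *Let $X\subseteq\mathbb X$ be a proper polytope with $KX\subseteq\mathbb U$ and $(A+BK)X\subseteq\lambda X$, where $0<\lambda<1$. Then an $L$-CLF with domain $X$ is represented by a pointed template with*
$$\mathsf f=2f(X),\qquad \mathsf v=v(X)+1,\qquad \mathsf e\le2\mathsf f+1 .$$

**Proof.** Choose $\alpha>0$ with $(1-\lambda)\alpha\ge\max_{x\in X}L(x,Kx)$. Convexity gives $L(x,Kx)\le(1-\lambda)\alpha\|x\|_X$ on $X$. Hence the restriction of $\alpha\|\cdot\|_X$ to $X$ is an $L$-CLF.

Write $X=\{x\mid G_1x\le\mathbf 1\}$ without redundancy. The epigraph is $P(\bar z)$ with $G_2=\alpha G_1$ and $\bar z=(\mathbf 1,0)$. Its vertices $p_i$ are $p_1=0$ and the points $(x,\alpha)$ with $x$ a vertex of $X$.

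Each $z$ has a unique decomposition $z=t\bar z+Fp+z^\perp$, where $z^\perp$ is orthogonal to $\bar z$ and to the range of $F$. Set $V_iz:=tp_i+p$, and let $Ez\le0$ express $z^\perp=0$ and $t\ge0$. These conditions imply the vertex representation in Definition 2, with unique lowest point $V_1z$.

Conversely, suppose that all $V_iz$ belong to $P(z)$. Then $t(\bar z-Fp_i)+z^\perp\ge0$ for all $i$. Every row is active at some $p_i$, so $z^\perp\ge0$. Since $z^\perp$ is orthogonal to $\bar z-F(0,1)=\mathbf 1$, it vanishes. Taking $i=1$ now gives $t\ge0$. ∎

## 3 Contractive Polytopes of Linear Size

This section proves the main result. The starting point is that polytopes $X_1,\dots,X_m$ can be combined so that facets and vertices both add up. One introduces scalars $t_i$ and imposes
$$\|x_i\|_{X_i}\le t_i,\qquad \sum_it_i\le1 .$$
These inequalities are preserved if each $t_i$ is a mode with a dominant positive eigenvalue. Using such modes to dominate others is standard in positive realization theory [4].

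Our matrix may have no positive eigenvalue at all. We show that, in suitable coordinates, each long cyclic block nevertheless contains such a mode up to an exponentially small error. The block also contains a delay line, which dominates the rest of the block. A small translation of the polytope absorbs the errors.

### 3.1 Elementary Operations

**Definition 3.** For $\mu>0$, let $\nu_\mu(A)$ be the least size of a proper polytope $X$ with $AX\subseteq\operatorname{int}(\mu X)$, or $\infty$ if there is none. The *cyclic length* $d(A)$ is the largest $d$ such that $A$ is similar to a block diagonal matrix whose blocks are cyclic and have size at least $d$.

A cyclic $n\times n$ matrix has $d(A)=n$. The number $\nu_\mu(A)$ is invariant under similarity and nonincreasing in $\mu$. It satisfies $\nu_{t\mu}(tA)=\nu_\mu(A)$ for $t>0$.

**Lemma 1.**

1. *If $A$ is block triangular with block diagonal part $A'$, then $\nu_\mu(A)\le\nu_\mu(A')$.*
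2. *If $k\ge2$ is even and $d(A)\ge k$, there is a block diagonal matrix $A'$ with the same characteristic polynomial as $A$, whose blocks are cyclic with sizes in $[k,2k)$, such that $\nu_\mu(A)\le\nu_\mu(A')$ for all $\mu$.*

**Proof.** Scaling the blocks produces matrices similar to $A$ that converge to $A'$. The inclusion in Definition 3 is an open condition on the matrix, which proves the first statement.

A cyclic matrix with characteristic polynomial $\chi$ represents multiplication by $\zeta$ on $\mathbb R[\zeta]/(\chi)$. If $\deg\chi\ge2k$, there is a real factorization $\chi=\chi_1\chi_2$ with $\deg\chi_1=k$, because $k$ is even. The multiples of $\chi_1$ form an invariant subspace isomorphic to $\mathbb R[\zeta]/(\chi_2)$, with quotient $\mathbb R[\zeta]/(\chi_1)$. This is a block triangular form with cyclic diagonal blocks. Repeat the splitting and apply the first statement. ∎

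The next lemma is the alternating construction of [7,15], applied to arbitrary factors.

**Lemma 2.** *Let $Y_1,\dots,Y_q$ be proper polytopes of size at most $N$. There is a proper polytope $Z$ in the product space, of size at most $(4N)^{2\sqrt q}$, such that*
$$\|w\|_Z=\phi(\|w_1\|_{Y_1},\dots,\|w_q\|_{Y_q}).$$
*Here $\phi$ is positively homogeneous, nondecreasing, and lies between the maximum and the sum of its arguments.*

**Proof.** A Cartesian product takes the maximum of the gauges, adds facet counts and multiplies vertex counts. A free sum adds the gauges, multiplies facet counts and adds vertex counts. The free sum of two products of two factors therefore has size at most $4N^2$. The same holds if some factors are omitted.

One round of this operation replaces $q$ by $\lceil q/4\rceil$ and $4N$ by $(4N)^2$. After $j=\lceil\log_4q\rceil$ rounds one polytope remains, and $2^j\le2\sqrt q$. ∎

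In particular,
$$\nu_\mu(\operatorname{diag}(A_1,\dots,A_q))\le\big(4\max_i\nu_\mu(A_i)\big)^{2\sqrt q}.\tag{2}$$
Let $A\in\mathbb R^{n\times n}$ have spectral radius at most $\rho<\mu$. Its real Jordan form is block triangular, with scalars and scaled planar rotations of norm at most $\rho$ on the diagonal. Using intervals and sufficiently fine regular polygons, Lemma 1 and (2) give
$$\log\nu_\mu(A)\le C(\rho,\mu)\sqrt n.\tag{3}$$

### 3.2 A Normal Form for Long Cyclic Blocks

Fix $\varrho\in(0,1)$. For integers $h\ge2$ and $k\ge h^{16}$, put
$$\gamma:=1/h,\qquad\sigma:=e^{-\gamma},\qquad\ell:=\lceil k/h\rceil .$$
Let $J\in\mathbb R^{\ell\times\ell}$ be the delay matrix, $J(y_1,\dots,y_\ell)=(0,y_1,\dots,y_{\ell-1})$.

The following proof uses the classical model of a stable matrix as a restricted shift [17]. Approximate eigenvectors with exponentially small residuals are a familiar feature of non-normal matrices [19].

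**Lemma 3.** *There is an $h_0=h_0(\varrho)$ such that the following holds for $h\ge h_0$ and $k\ge h^{16}$. Every cyclic matrix $\Gamma$ with size in $[k,2k)$ and spectral radius at most $\varrho$ is similar to*
$$\operatorname{diag}(1,\ e^{4\gamma}J,\ D)+\Delta,\qquad\|\Delta\|\le e^{-k/h^2}.$$
*Moreover, there is a proper polytope $Z$ of size at most $\exp(k^{3/4}/2)$ with*
$$DZ\subseteq e^{3\gamma}Z,\qquad k^{-1}\|w\|\le\|w\|_Z\le k\|w\|\quad\text{for all }w .$$

**Proof.** Call a quantity *moderate* if it is at most $\exp(o(k/h))$ as $h\to\infty$, uniformly in $k\ge h^{16}$ and $\Gamma$. Since $\gamma\ell\le 2k/h^2$ and $k/h\ge k^{15/16}$, quantities of the form $e^{O(\gamma\ell)}$ or $k^{O(k^{7/8})}$ are moderate. The proof has three parts.

*Part I: The shift model.* Let $S$ be the left shift on square-summable real sequences $(y_t)_{t\ge0}$. Let $\chi$ be the characteristic polynomial of $\sigma\Gamma$, with roots $\alpha_j$, and set $\mathcal H:=\ker\chi(S)$.

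Since $|\alpha_j|\le\varrho$, all real solutions of the recurrence $\chi(S)y=0$ belong to $\mathcal H$. In terms of their initial values, $S$ acts as the companion matrix of $\chi$. Because $\Gamma$ is cyclic, the restriction of $T:=e^\gamma S$ to $\mathcal H$ is similar to $\Gamma$. Also, $\|T\|\le e^\gamma$.

Let $y$ be a unit vector orthogonal to $\mathcal H$, and let $Y(\zeta):=\sum_ty_t\zeta^t$. Consider the derivatives of the sequence $(\zeta^t)_t$ at a root of $\chi$, of orders below its multiplicity. They solve the recurrence, so their real and imaginary parts lie in $\mathcal H$. Hence $Y$ vanishes at all roots of $\chi$, counted with multiplicity, and
$$Y=\Theta\widetilde Y,\qquad\Theta(\zeta):=\prod_j\frac{\zeta-\alpha_j}{1-\bar\alpha_j\zeta}.$$
Since $|\Theta|=1$ on the unit circle, the Taylor coefficients of $\widetilde Y$ also form a unit vector. For $|\zeta|\le\sigma$, the Cauchy–Schwarz inequality gives
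$$|\widetilde Y(\zeta)|\le(1-\sigma^2)^{-1/2}\le\sqrt h .$$
On the same disk,
$$1-\left|\frac{\zeta-\alpha_j}{1-\bar\alpha_j\zeta}\right|^2=\frac{(1-|\zeta|^2)(1-|\alpha_j|^2)}{|1-\bar\alpha_j\zeta|^2}\ge\frac{1-\varrho^2}{4h}.$$
There are at least $k$ factors, so
$$\max_{|\zeta|\le\sigma}|Y(\zeta)|\le\sqrt h\,\varepsilon,\qquad\varepsilon:=\exp\Big(-\frac{(1-\varrho^2)k}{8h}\Big).\tag{4}$$

*Part II: The positive mode and the delay line.* Let $g:=(\sigma^t)_{t\ge0}$, and let $\delta_t$ denote the unit sequences. Define $U_0$ to have the columns
$$g,\quad e^{3\gamma(\ell-1)}\delta_{\ell-1},\quad\dots,\quad e^{3\gamma}\delta_1,\quad\delta_0 .$$
Then $TU_0=U_0W$ with $W:=\operatorname{diag}(1,e^{4\gamma}J)$.

The norm of $U_0$ is moderate, and so is the norm of a left inverse. Indeed, if $y$ is in the range of $U_0$, the coefficient of $g$ is $\sigma^{-\ell}y_\ell$. The other coefficients are $e^{-3\gamma t}(y_t-\sigma^{t-\ell}y_\ell)$.

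For a unit vector $y\perp\mathcal H$, estimate (4) and Cauchy's coefficient bound give
$$|\langle y,g\rangle|=|Y(\sigma)|\le\sqrt h\,\varepsilon,\qquad|\langle y,\delta_t\rangle|\le\sigma^{-t}\sqrt h\,\varepsilon .$$
Let $U$ be obtained by projecting the columns of $U_0$ orthogonally onto $\mathcal H$. It follows that $\|U-U_0\|/\varepsilon$ is moderate. For large $h$, the map $U$ is therefore injective, and its pseudoinverse $U^\dagger$ has moderate norm. The residual
$$\Xi:=TU-UW=T(U-U_0)-(U-U_0)W$$
has moderate $\|\Xi\|/\varepsilon$.

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the range of $U$ in $\mathcal H$. In the basis $(U,Q)$, the restriction of $T$ has the matrix
$$\begin{pmatrix}W+U^\dagger\Xi&U^\dagger TQ\\Q^\top\Xi&D_0\end{pmatrix},\qquad D_0:=Q^\top TQ,\quad\|D_0\|\le e^\gamma.\tag{5}$$

*Part III: The remaining block.* By the real Schur decomposition, we can choose $Q$ such that $D_0$ is block upper triangular with diagonal blocks of size one or two. Put $b:=\lceil k^{1/8}\rceil$. Merge consecutive blocks into blocks of size $b$ or $b+1$, the last one possibly smaller. There are $q\le3k^{7/8}$ of them.

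Multiply the basis vectors of the $j$-th block by $k^{-3j}$. This transformation and its inverse have moderate norm. It turns $D_0$ into a matrix $D$ whose diagonal blocks have norm at most $e^\gamma$. The rest of $D$ has Frobenius norm at most $e^\gamma\sqrt{2k}\,k^{-3}$.

In the $j$-th block, let $Y_j$ be the convex hull of a $\gamma$-net of the unit sphere with at most $(3h)^{b+1}$ points. Its size is at most $(3h)^{(b+1)^2}$. Its support function is at least $1-\gamma^2/2\ge e^{-\gamma}$ on the sphere, so
$$\|w_j\|\le\|w_j\|_{Y_j}\le e^\gamma\|w_j\| .$$
Lemma 2 provides a polytope $Z$ with
$$q^{-1/2}\|w\|\le\|w\|_Z\le e^\gamma\sqrt q\,\|w\|.$$
Treating the diagonal blocks and the rest of $D$ separately gives, for large $h$,
$$\|Dw\|_Z\le e^{2\gamma}\big(1+q\sqrt{2k}\,k^{-3}\big)\|w\|_Z\le e^{3\gamma}\|w\|_Z .$$
The logarithm of the size of $Z$ is $O(\sqrt q\,b^2\log h)=O(k^{11/16}\log k)$. Thus $Z$ has all the stated properties for large $h$.

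Finally, multiply all basis vectors belonging to $D$ by $\sqrt\varepsilon$. This leaves $D$ unchanged. It multiplies the upper right block of (5) by $\sqrt\varepsilon$ and divides the lower left block by $\sqrt\varepsilon$. The difference from $\operatorname{diag}(W,D)$ now has norm at most $\sqrt\varepsilon$ times a moderate quantity. By (4), this is below $e^{-k/h^2}$ for large $h$. ∎

### 3.3 Joining Polytopes at Additive Cost

The normal form allows us to replace the multiplicative bound (2) by an additive one.

**Lemma 4.** *After increasing $h_0(\varrho)$ if necessary, let $h\ge h_0$, $k\ge h^{16}$ and $1\le m\le e^{k/h^3}$. Let $\Gamma_1,\dots,\Gamma_m$ satisfy the assumptions of Lemma 3, and let $A_1,\dots,A_m$ be arbitrary square matrices. Then*
$$\nu_{e^{5\gamma}}\big(\operatorname{diag}(A_1,\Gamma_1,\dots,A_m,\Gamma_m)\big)\le\sum_{i=1}^m\nu_1(A_i)+m\,e^{k^{3/4}}.$$

**Proof.** We may assume that the right side is finite. Let $X_i$ attain $\nu_1(A_i)$. Put each $\Gamma_i$ into the form of Lemma 3, with data $D_i$ and $Z_i$. Denote the coordinates by $\xi=(x_i,t_i,y_i,w_i)_{i\le m}$, where $t_i\in\mathbb R$ and $y_i\in\mathbb R^\ell$.

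After multiplication by $\sigma^5$, the whole matrix is $T_0+\Delta$, where
$$T_0:\ (x_i,t_i,y_i,w_i)\mapsto(\sigma^5A_ix_i,\ \sigma^5t_i,\ \sigma Jy_i,\ \sigma^5D_iw_i).$$
The error $\Delta$ acts separately on each triple $(t_i,y_i,w_i)$, with norm at most $e^{-k/h^2}$. It does not involve the $x_i$.

*Part I: The polytope.* Put $\omega:=(1,\sigma,\dots,\sigma^{\ell-1})^\top$ and $s(\xi):=\sum_i(t_i+\mathbf 1^\top y_i)$. Define $\Omega$ by
$$\|x_i\|_{X_i}\le t_i,\qquad y_i\ge0,\qquad\|w_i\|_{Z_i}\le\omega^\top y_i\quad(i\le m),\qquad s(\xi)\le1.\tag{6}$$
These conditions amount to $1+\sum_i(f(X_i)+\ell+f(Z_i))$ linear inequalities.

For $\xi\in\Omega$, write $x_i=t_i\hat x_i$ and $w_i=(\omega^\top y_i)\hat w_i$ with $\hat x_i\in X_i$ and $\hat w_i\in Z_i$. With $\mathbf e_j$ denoting the unit vectors, the $i$-th part of $\xi$ is
$$t_i\,(\hat x_i,1,0,0)+\sum_{j=1}^\ell y_{ij}\,(0,0,\mathbf e_j,\omega_j\hat w_i).$$
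Expanding $\hat x_i$ and $\hat w_i$ in vertices shows that $\Omega$ is the convex hull of the origin and $\sum_i(v(X_i)+\ell v(Z_i))$ further points. For large $h$, both counts are bounded by the right side of the lemma.

*Part II: The center.* Let $\mathbf u$ have all $t$- and $y$-entries equal to one and all other entries equal to zero. Set
$$\theta:=\frac{1-\sigma}{2m(\ell+1)},\qquad\bar\xi:=\theta\sum_{j\ge0}T_0^j\mathbf u .$$
Each term is nonnegative and has zero $x$- and $w$-parts. Moreover, $s(T_0^j\mathbf u)\le\sigma^jm(\ell+1)$. Thus the series converges, all $t$- and $y$-entries of $\bar\xi$ are positive, and $s(\bar\xi)\le1/2$. Hence $\bar\xi\in\operatorname{int}\Omega$ and $(I-T_0)\bar\xi=\theta\mathbf u$.

*Part III: Invariance.* For $\xi\in\Omega$, consider
$$\xi^+:=\bar\xi+(T_0+\Delta)(\xi-\bar\xi)=T_0\xi+\theta\mathbf u+\Delta(\xi-\bar\xi).$$
The $(t_i,y_i,w_i)$-part of $\xi-\bar\xi$ has norm at most $k+2\le2k$. The last term therefore contributes at most $2k^2e^{-k/h^2}$ in absolute value to each $t$- or $y$-entry. The same bound holds for the $Z_i$-gauge of its $w_i$-part. We also have $\sigma^\ell\le e^{-k/h^2}$.

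For large $h$, we have $\theta\ge k^{-2}e^{-k/h^3}$ and $k/h^2-k/h^3\ge k^{7/8}/2$. Hence these errors and $\sigma^\ell$ are all at most $\theta/4$. It follows that
$$\|x_i^+\|_{X_i}\le\sigma^5t_i<t_i^+,\qquad y_i^+\ge\sigma Jy_i+\tfrac34\theta\mathbf 1>0 .$$
Using $\omega^\top Jy_i=\sigma\omega^\top y_i-\sigma^\ell y_{i\ell}$, $y_{i\ell}\le1$ and $\omega^\top\mathbf 1\ge1$, we obtain
$$\|w_i^+\|_{Z_i}\le\sigma^2\omega^\top y_i+\tfrac14\theta<\sigma^2\omega^\top y_i+\tfrac12\theta\le\omega^\top y_i^+ .$$
Finally,
$$s(\xi^+)\le\sigma+\tfrac54\theta m(\ell+1)=\sigma+\tfrac58(1-\sigma)<1 .$$
All inequalities in (6) are strict at $\xi^+$. Thus $T_0+\Delta$ maps the proper polytope $\Omega-\bar\xi$ into its interior. ∎

### 3.4 The Main Result

We now apply Lemma 4 recursively. The parameters are chosen such that both the losses in contraction and the costs per state are summable.

**Theorem 1.** *For $0<\rho<\lambda<1$ there are constants $C,c>0$, depending only on $\rho$ and $\lambda$, with the following properties. Let $A\in\mathbb R^{n\times n}$ have spectral radius at most $\rho$.*

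1. *If $A$ is cyclic, or if $d(A)\ge C\log n$, then $\nu_\lambda(A)\le Cn$.*
2. *In all cases, $\log\nu_\lambda(A)\le C\big(\sqrt n\,e^{-c\,d(A)}+\log n\big)$.*

**Proof.** Put $\mu:=\sqrt{\rho\lambda}$ and $\varrho:=\rho/\mu$, and take $h_0$ from Lemma 4.

For $r\ge\mu$, let $\beta(r,k,N)$ be the supremum of $\nu_r(A)/n$ over all $n\le N$ and all $A\in\mathbb R^{n\times n}$ with spectral radius at most $\rho$ and $d(A)\ge k$. An empty supremum is zero. By (3), $\beta$ is finite. It is nonincreasing in $r$ and $k$, and nondecreasing in $N$.

*Part I: A recursion.* We claim that, for $h\ge h_0$, even $k\ge h^{16}$ and $N\ge8k$,
$$\beta\big(re^{5/h},k,e^{k/h^3}\big)\le\beta(r,k,N)+\frac{8e^{k^{3/4}}}{N}.\tag{7}$$
Let $A$ be a matrix admitted on the left. If $n\le N$, there is nothing to prove. Otherwise, Lemma 1 allows us to assume that $A$ is block diagonal with cyclic blocks of sizes in $[k,2k)$.

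Put $g:=\lfloor N/(4k)\rfloor\ge\max\{2,N/(8k)\}$. There are at least $g$ blocks. Partition them into $m$ groups, each containing between $g$ and $2g$ blocks. Then
$$m\le \frac n{kg}\le\frac{8n}N\le n\le e^{k/h^3}.$$
In the $i$-th group, call one block $\Gamma_i$ and collect the others in $A_i$. The matrix $A_i$ has size at most $N$ and cyclic length at least $k$. Lemma 4, applied after division by $r$, gives (7).

*Part II: Iteration.* Fix an integer $j_0\ge14$ with $2^{j_0}\ge h_0$ and $\mu\exp(10\cdot2^{-j_0})\le\lambda$. For $j\ge j_0$, set
$$k_j:=2^{16j},\qquad N_j:=\exp(2^{13j}),\qquad r_j:=\mu\exp\big(5(2^{-j_0}-2^{-j})\big),$$
and $\beta_j:=\beta(r_j,k_j,N_j)$. For $j>j_0$, apply (7) with $h=2^j$, $k=k_j$, $r=r_{j-1}$ and $N=N_{j-1}$. This yields
$$\beta_j\le\beta_{j-1}+8\exp\big(2^{12j}-2^{13j-13}\big)\le\beta_{j-1}+8\exp(-2^{12j}).$$
Therefore $\beta_\infty:=\sup_j\beta_j$ is finite.

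Now fix $h=2^{j_0}$ and suppose that $\log n\ge h^{13}$. Let $k$ be the least even integer with $k\ge h^3\log n$. Choose $j\ge j_0$ with $k_j\le k<k_{j+1}$. Then $N_j\ge8k$ and
$$k^{3/4}<2^{12j+12}\le\log N_j,\qquad r_je^{5/h}\le\lambda .$$
One more application of (7), with $r=r_j$ and $N=N_j$, gives
$$\beta(\lambda,k,n)\le\beta_\infty+8 .$$
Since $k\le2h^3\log n$, this proves the first statement for all sufficiently large $n$, including the cyclic case. The finitely many remaining dimensions are covered by (3).

*Part III: Short blocks.* Let $C_1\ge 1$ be the constant just obtained, and write $d=d(A)$. The second statement follows from the first if $d\ge C_1\log n$. It follows from (3) if $d$ is below any fixed constant.

In the remaining case, take the even number $k\in\{d-1,d\}$ and put $N:=e^{k/C_1}$. We may assume $4k\le N<n$. Split $A$ by Lemma 1, and pack the blocks into groups of $\lfloor N/(2k)\rfloor$ blocks, the last group possibly smaller. There are at most $5n/N$ groups.

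Each group has dimension at most $N$ and cyclic length at least $k=C_1\log N$. By the first statement and (2),
$$\log\nu_\lambda(A)\le2\sqrt{5n/N}\,\log(4C_1N)=O\big(\sqrt n\,N^{-1/4}\big).$$
This proves the second statement with $c=1/(4C_1)$. ∎

**Corollary 1.** *Let $\mathbb X$ and $\mathbb U$ be neighborhoods of the origin. Suppose that $A+BK$ is cyclic and has spectral radius at most $\rho\in(0,1)$. Then a pointed template with*
$$\mathsf f,\ \mathsf v,\ \mathsf e\ \le\ C(\rho)\,n$$
*represents an $L$-CLF whose domain is a neighborhood of the origin. If $K=0$ and $\mathbb X=\mathbb R^n$, the domain can be chosen to contain any given bounded set.*

**Proof.** Apply Theorem 1 to $A+BK$ with $\lambda=(1+\rho)/2$. Scale the polytope down until $X\subseteq\mathbb X$ and $KX\subseteq\mathbb U$, and use Proposition 1. If $K=0$ and $\mathbb X=\mathbb R^n$, every scaling is admissible. ∎

**Remark 1.** The template depends on $A+BK$ and permits only scaling and translation. We give no bound on the conditioning of the change of coordinates. The constant $C(\rho)$ produced by the proof is far too large for numerical use.

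## 4 Lower Bounds

This section examines three features of the construction: it uses long cyclic blocks, its templates have large deficiency, and it concerns a single matrix.

### 4.1 Wide Domains

On a very small domain, the input constraints are inactive and feedback can change the spectrum. Bounds in terms of $A$ must therefore compare the domain with the available inputs.

**Definition 4.** Let $\eta\ge0$. A CLF with domain $X$ is *$\eta$-wide* if $0\in\operatorname{int}X$ and $-B\mathbb U\subseteq\eta X$.

For $\mathbb U=\{0\}$, one can take $\eta=0$. If $\mathbb U$ is bounded, the last statement of Corollary 1 provides $\eta$-wide CLFs for every $\eta>0$.

The domain of an $\eta$-wide CLF satisfies $AX\subseteq X-B\mathbb U\subseteq(1+\eta)X$. That is,
$$A_\eta X\subseteq X,\qquad A_\eta:=A/(1+\eta).\tag{8}$$

### 4.2 Short Cyclic Blocks

Let $X\subseteq\mathbb R^n$ be a proper polytope with facet inequalities $a^\top x\le1$. For $\xi\in\{\pm1\}^n$, the point $\xi/\|\xi\|_X$ belongs to $X$. Hence
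$$n\le\Big(\max_aa^\top\xi\Big)\Big(\max_xx^\top\xi\Big),\tag{9}$$
where $a$ ranges over the facet normals and $x$ over the vertices.

We need the following known form of the inequality of [7]; see also [14]. For $0<\epsilon\le1$,
$$-\epsilon X\subseteq X\quad\Longrightarrow\quad\log\big(f(X)v(X)\big)\ge\epsilon\sqrt n.\tag{10}$$
To verify it, apply John's theorem to $X\cap(-X)$, which contains $\epsilon X$. In suitable coordinates, $\|a\|\le1$ for all facet normals and $\|x\|\le\sqrt n/\epsilon$ for all vertices. For uniformly random $\xi$, the expected maximum of $N$ linear forms of norm at most one is at most $\sqrt{2\log N}$. Take square roots and expectations in (9), and apply Cauchy–Schwarz. This gives
$$n\le\frac{2\sqrt n}\epsilon\sqrt{\log f(X)\log v(X)},$$
which implies (10).

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$ be a direct sum of Jordan blocks of size $d$ with eigenvalue $-\rho$, where $0<\rho<1$. Put $r:=\rho/(1+\eta)$. Every proper polytope $X$ with $A_\eta X\subseteq X$ satisfies*
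$$\log\big(f(X)v(X)\big)\ge\sqrt n\,\Big(\frac r{1+r}\Big)^d .$$
*The same bound holds for $\log(\mathsf f\mathsf v)$ for every template that represents an $\eta$-wide $L$-CLF.*

**Proof.** Since $(A_\eta+rI)^d=0$, we have
$$-\Big(\frac r{1+r}\Big)^dI=\sum_{j=1}^d\binom dj\frac{r^{d-j}}{(1+r)^d}\,A_\eta^j .$$
The coefficients on the right are nonnegative and sum to less than one. Thus the left side maps $X$ into itself, and (10) applies. The statement about templates follows from (1) and (8). ∎

These matrices have $d(A)=d$. Fix $\rho<\lambda<1$, let $d$ divide $n$, and consider all $n\times n$ matrices with spectral radius at most $\rho$ and cyclic length $d$. Theorem 1 and Theorem 2 with $\eta=0$ give
$$\tfrac12\sqrt n\,\Big(\frac\rho{1+\rho}\Big)^d\ \le\ \max_A\,\log\nu_\lambda(A)\ \le\ C\big(\sqrt n\,e^{-cd}+\log n\big).$$
The worst-case size is at least $\exp(n^{1/4}/2)$ when $d$ is below a small multiple of $\log n$. It is linear when $d$ exceeds a large multiple of $\log n$.

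**Remark 2.** By (10), a polytope of linear size can satisfy $-\epsilon X\subseteq X$ only for $\epsilon=O(\log n/\sqrt n)$. The strong asymmetry of our polytopes is therefore unavoidable. In particular, no such polytope approximates a symmetric set within a factor independent of $n$.

### 4.3 Simple Templates

Bárány and Lovász [2] proved, in polar form, that a centrally symmetric simple $n$-polytope has at least $2^n$ vertices. This is the case $T=-I$ of the next theorem, which requires no symmetry.

**Theorem 3.** *Let $X\subseteq\mathbb R^n$ be a proper polytope, and let $T$ be a matrix with $TX\subseteq X$.*

1. *If $X$ is simple, then $v(X)\ge|\det(I-T)|$.*
2. *If $X=X(z)$ with $Ez\le0$ for a template of deficiency $\kappa$, then*
$$\binom{n+\kappa}n\,\mathsf v\ \ge\ |\det(I-T)| .$$

**Proof.** *Part I: A volume bound.* Let $a_1,\dots,a_n\in X^\circ$ and $\Sigma:=\operatorname{conv}(0,a_1,\dots,a_n)$. Since $T^\top X^\circ\subseteq X^\circ$, the segments $[T^\top a_j,a_j]$ lie in $X^\circ$.

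The mixed volume of $n$ segments is the absolute determinant of their difference vectors divided by $n!$. Mixed volumes are monotone under inclusion [18, Section 5.1]. Therefore
$$\operatorname{vol}(X^\circ)\ge\frac1{n!}\big|\det\big((I-T^\top)(a_1,\dots,a_n)\big)\big|=|\det(I-T)|\operatorname{vol}(\Sigma).$$
At least $|\det(I-T)|$ simplices of this kind are thus needed to cover $X^\circ$ up to a null set. If $X$ is simple, the cones from the origin over the $v(X)$ facets of $X^\circ$ form such a cover. This proves the first statement.

*Part II: Active rows.* Let $z'$ lie in the relative interior of the cone $\mathcal C:=\{z\mid Ez\le0\}$. Denote the rows of $G_1$ by $g_j^\top$, and put
$$I_i:=\{j\mid g_j^\top R_iz'=z_j'\}.$$
For $j\in I_i$, the linear function $z\mapsto z_j-g_j^\top R_iz$ is nonnegative on $\mathcal C$ by (1) and vanishes at $z'$. Hence it vanishes on the span of $\mathcal C$.

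The projection of this span onto the coordinates in $I_i$ consequently has dimension at most $n$. It also has dimension at least $|I_i|-\kappa$. Thus $|I_i|\le n+\kappa$.

*Part III: A cover of the polar.* Let $p\in X^\circ$. By (1), some $R_iz'$ maximizes $p^\top x$ over $X(z')$. Linear programming duality and Carathéodory's theorem express $p$ as a nonnegative combination of linearly independent vectors $g_j$, with $j$ in a subset $I'\subseteq I_i$.

Since $X=X(z)$ is proper, we have $z_j>0$ and $a_j:=g_j/z_j\in X^\circ$ for $j\in I'$. Write $p=\sum_{j\in I'}\theta_ja_j$ with $\theta_j\ge0$. Part II gives $a_j^\top R_iz=1$, so
$$\sum_{j\in I'}\theta_j=p^\top R_iz\le1 .$$
Hence $p$ lies in the convex hull of the origin and these $a_j$. Sets $I'$ with fewer than $n$ elements contribute a null set. There are at most $\binom{n+\kappa}n\mathsf v$ other sets, and Part I completes the proof. ∎

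**Remark 3.** The first inequality is attained in every dimension. Take a product of simplices of dimensions $n_j$, each centered at its centroid, and let $T$ permute the vertices of each factor cyclically. Then $\det(I-T)=\prod_j(n_j+1)=v(X)$.

**Corollary 2.** *Let $A$ have spectral radius at most one, and suppose that $\operatorname{tr}A_\eta^j\le-\tau n$ for some $j\ge1$ and $\tau>0$. Every template that represents an $\eta$-wide $L$-CLF satisfies*
$$\binom{n+\kappa}n\,\mathsf v\ge e^{\tau^2n/4}.$$
*In particular, $\kappa=0$ forces exponentially many vertices, and $\mathsf v\le e^{\tau^2n/8}$ forces $\kappa\ge c(\tau)n$ with $c(\tau)>0$.*

**Proof.** Necessarily $\tau\le1$, so $T:=(\tau/2)A_\eta^j$ maps the domain into itself by (8). For $|\zeta|\le1/2$, we have $\log|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2$. Summing over the eigenvalues of $T$ gives
$$\log|\det(I-T)|\ge\tau^2n/2-\tau^2n/4 .$$
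Now apply Theorem 3. The last claim follows from $\log\binom{n+\kappa}n\le\kappa\log(e+en/\kappa)$ for $\kappa\ge1$. ∎

Since $\kappa\le\mathsf f$, the templates of Corollary 1 have $\kappa=O(n)$. Whenever both corollaries apply with fixed $\rho$ and $\tau$, this order is optimal among templates of subexponential size.

### 4.4 Uncertain Systems

The robust design of [11, Theorem 2] concerns systems $x^+=Ax+Bu+w$ with $(A,B,w)\in\mathbb D$. It requires one input to achieve the descent in Definition 1 for all elements of $\mathbb D$. In particular, the domain of a robust $L$-CLF is robust control invariant.

Fix $B$ and $0<\rho<1$, let $\mathbb X=\mathbb R^n$, and use the induced matrix norms to define the polytope
$$\mathbb D:=\{(A,B,0)\mid\|A\|_1\le\rho,\ \|A\|_\infty\le\rho\}.$$
Every cube and every cross-polytope of the form $\{\|x\|_\infty\le R\}$ or $\{\|x\|_1\le R\}$ is $\rho$-contractive with $u=0$. As in Proposition 1, the former gives a robust $L$-CLF with $4n$ facets, and the latter gives one with $2n+1$ vertices.

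**Theorem 4.** *For this uncertain system, every template that represents an $\eta$-wide robust $L$-CLF satisfies*
$$\log(\mathsf f+\mathsf v)\ge\frac{r^2n}{32}-\frac12,\qquad r:=\frac\rho{1+\eta}.$$

**Proof.** Let $X$ be the domain, $N:=f(X)+v(X)$ and $t:=\lfloor2\log N\rfloor+1$. By (1), it suffices to show $t\ge r^2n/16$. We may assume $t\le n$.

For a vector $p$, let $p_1^*\ge\dots\ge p_n^*$ be its ordered absolute entries, and let $\bar p$ be the mean of the first $t$ of them. As in (8), we have $rQX\subseteq X$ for every signed permutation matrix $Q$. Thus $\sum_ia_i^*x_i^*\le1/r$ for every facet normal $a$ and every vertex $x$. Chebyshev's sum inequality, applied to $t$ terms and to $n$ terms, gives
$$t\,\bar a\,\bar x\le1/r,\qquad\|a\|_1\|x\|_1\le n/r.\tag{11}$$

We next use the standard splitting of a Rademacher sum into large and small entries [16]. Let $p'$ be $p$ with its $t$ largest absolute entries replaced by zero, so that $\|p'\|^2\le\bar p\,\|p\|_1$. By Hoeffding's inequality, a uniformly random sign vector satisfies $\xi^\top p'>\sqrt t\,\|p'\|$ with probability at most $e^{-t/2}<1/N$. Hence there is a single $\xi$ such that
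$$\xi^\top p\le t\bar p+\sqrt{t\bar p\,\|p\|_1}\le2\sqrt{t\bar p\,\|p\|_1}$$
for all $N$ facet normals and vertices $p$. Combining this with (9) and (11) gives $n\le4\sqrt{tn}/r$, as required. ∎

## 5 Illustration

This section shows that the linear upper bound and the exponential lower bound apply to the same physical system.

### 5.1 A Chain of Masses

Let $n$ be even, and consider $n/2$ unit masses coupled by springs to their neighbors and to the ground:
$$\ddot q+0.2\,\dot q+\mathcal Kq=\mathbf e_1u,\qquad|u|\le1 .$$
Here $\mathcal K$ is tridiagonal, with diagonal entries $3$ and off-diagonal entries $-1$. We take $\mathbb X=\mathbb R^n$ and discretize with a zero-order hold of unit length. The eigenvalues of $A$ are
$$e^{-0.1\pm\mathrm i\omega_j},\qquad\omega_j^2=2.99-2\cos\frac{j\pi}{n/2+1},\qquad j=1,\dots,n/2 .$$
The frequencies $\omega_j$ are distinct and lie in $(0.99,2.24)$. Hence $A$ is cyclic, and its spectral radius is $e^{-0.1}$ for every $n$.

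### 5.2 Template Sizes

Fix $\eta=0.1$. By Corollary 1, an $\eta$-wide $L$-CLF is represented by a template with $O(n)$ facets and $O(n)$ vertices. The design conditions of [11] then have $O(n^2)$ constraints.

On the other hand, the eigenvalues of $A_\eta^2$ have modulus $e^{-0.2}/1.21>0.67$, and $\cos(2\omega_j)\le-0.23$. Each conjugate pair therefore contributes a factor of at least
$$1+2(0.67)(0.23)+0.67^2>1.3^2$$
to $\det(I-A_\eta^2)$. By Theorem 3, every template with $\kappa=0$ that represents an $\eta$-wide $L$-CLF has
$$\mathsf v\ge1.3^{\,n}.$$
This exceeds $10^{11}$ for fifty masses, whichever facet directions are chosen.

The polytope from Theorem 1 is strictly contractive, so it remains invariant under small changes of its facet offsets. It has $O(n)$ vertices. By the first statement of Theorem 3, any such change that makes it simple produces at least $1.3^n$ vertices.

## 6 Conclusions

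For cyclic closed-loop dynamics with a fixed stability margin, listing both the facets and the vertices of a polyhedral CLF does not in itself cause a curse of dimensionality. Both lists can have linear length. Cyclic blocks of logarithmic length suffice for this, and substantially shorter blocks can rule it out for wide domains.

The lower bounds also show which design choices stand in the way. For wide CLFs of systems such as the chain of Section 5, templates built from simple polyhedra are exponentially large. Any subexponential template must impose linearly many equality constraints on its facet offsets. Under multiplicative uncertainty, exponential size can be unavoidable for all templates.

Two questions remain open. The first is the true dependence of the constant in Theorem 1 on the stability margin. The second is whether small non-simple templates can be made flexible and well-conditioned enough for numerical design.
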